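\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CI}{\mathrm{CI}}

\begin{document}

\title{Full confidence and relevant subsets:\\ counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Pawitan, Lee and Lee (2021) asserts that intervals computed from the full confidence density have no relevant subsets. We show that it is false as stated, so no proof at full strength exists. One counterexample has a constant implied prior. Another has a sufficient statistic and uses the exact equal-tailed interval. We then give a short proof of a corrected theorem: the conclusion holds if the implied prior is free of the data, and either the statistic is sufficient or its pivot has tails no heavier than the Cauchy. The tail exponent cannot be lowered. Moreover, in positive continuous models, every data-dependent implied prior admits an interval procedure with a relevant subset. For sufficient statistics in such models, the corrected theorem thus covers exactly the models in which the original one is true.
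\end{abstract}

\section{Introduction}

Let $Y$ have density $p_\theta(y)$, with $\theta$ in an open interval $\Theta$, and suppose that an interval $\CI(y)$ is reported with confidence $\gamma\in(0,1)$. The report is open to challenge if there is a set $R$ of data values for which
$$
P_\theta(\theta\in\CI(Y)\mid Y\in R)
$$
stays on one side of $\gamma$, by a fixed margin, whatever the value of $\theta$. Following Buehler (1959), such a set is called \emph{relevant}. Posterior intervals from a proper prior have no relevant subsets (Wallace, 1959; Robinson, 1979a). The proof is to integrate a bettor's gain over $\theta$ and $y$ in both orders.

Pawitan, Lee and Lee (2021), hereafter PLL, state the same conclusion in their Theorem~1 for a confidence density whose `implied prior' may be improper and may depend on the data. Is there an equally simple proof of that statement? There is not, because \emph{the statement is false.} Our aim is to show this, and to prove the valid part as simply as we can. The proof rests on a single inequality, which treats both signs of bias at once. It needs no partition of the sample space and no boundedness of the intervals.

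Several ingredients come from earlier work. The reduction to a location family is due to Lindley (1958). Tapering an improper prior is Blyth's (1951) device, and the use of squared weights with the Cauchy--Schwarz inequality is borrowed from admissibility theory, as in Eaton (1992). The closest positive results are those of Bondar (1977) and Robinson (1979b) for invariant models, and we claim no novelty for the conclusion in such models. The closest negative results are Robinson's (1975) Neyman intervals with relevant subsets. Our Example~2 is a smooth construction of the same kind, designed to meet PLL's conditions. Example~1 combines a subset of the type used by Buehler and Feddersen (1963) with heavy tails, which are known to spoil the admissibility of invariant procedures (Blackwell, 1951; Perng, 1970).

Section~2 states PLL's claim, refutes it, and gives the corrected theorem and its converse. Section~3 contains further examples, and the proofs are in the Appendix. All references to PLL are to the 2021 arXiv text.

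\section{Main theory}

\subsection{Relevant subsets}

A measurable set $R$ is relevant if, for some $\epsilon>0$ and one fixed choice of sign,
\begin{equation}\label{eq:rel}
\pm\{P_\theta(\theta\in\CI(Y)\mid Y\in R)-\gamma\}\ge\epsilon
\quad\text{for all }\theta .
\end{equation}
The sign is the direction of the bias. In our counterexamples $P_\theta(R)>0$ for every $\theta$. Theorem~\ref{thm:main} excludes a wider class of sets: those for which $P_\theta(R)>0$ on a set of $\theta$ of positive Lebesgue measure, and (\ref{eq:rel}) holds wherever $P_\theta(R)>0$.

\subsection{Confidence distribution}

Let $T=T(Y)$ range over an open interval $\mathcal T$, with density $f_\theta(t)$. As in PLL, assume that for each $t\in\mathcal T$ the function $C_m(\theta;t)=P_\theta(T\ge t)$ is a distribution function on $\Theta$, with density $c_m(\theta;t)$. The implied prior $c_0$ is defined by
\begin{equation}\label{eq:c0}
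c_0(\theta;t)\,f_\theta(t)=m(t)\,c_m(\theta;t),
\end{equation}
where $m(t)>0$ removes factors that do not involve $\theta$. The full confidence density is
$$
c_f(\theta;y)\propto c_0(\theta;T(y))\,p_\theta(y),
$$
normalized to integrate to one, and its distribution function is $C_f(\theta;y)$. A procedure \emph{has confidence} $\gamma$ if $\{(\theta,y):\theta\in\CI(y)\}$ is measurable and
\begin{equation}\label{eq:conf}
\int_{\CI(y)}c_f(\theta;y)\,d\theta=\gamma\quad\text{for all }y.
\end{equation}
PLL impose four conditions.
\begin{itemize}
\item[\textbf{R1.}] $T$ is continuous, and each of its quantiles increases strictly with $\theta$.
\item[\textbf{R2.}] As a function of $\theta$, $c_0$ is positive and locally integrable.
\item[\textbf{R3.}] As a function of $y$, $\log c_0$ is uniformly continuous.
\item[\textbf{R4.}] The endpoints of $\CI(y)$ are bounded on compact sets of $y$.
\end{itemize}

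\noindent\textbf{Claim} (PLL, Theorem 1). \emph{Under R1--R4, an interval procedure with confidence $\gamma$ has no relevant subsets.}
\vspace{.1in}

All our counterexamples satisfy R3 in its strong sense, with a modulus of continuity free of $\theta$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $z=\Phi^{-1}\{(1+\gamma)/2\}$.
\vspace{.1in}

\noindent\textbf{Example 1.} Fix $\gamma,\beta\in(0,1)$. Let $A$ have density $\beta a^{-1-\beta}$ on $(1,\infty)$, let $X\sim N(0,1)$ be independent of $A$, and observe
$$
Y=(T,A),\qquad T=\theta+AX,\qquad\theta\in\mathbb R .
$$
This is a normal measurement whose standard error is random but known. The statistic $T$ follows a location family with a positive continuous density. Hence $c_0\equiv1$, and R1--R3 hold. The full confidence distribution is $N(t,a^2)$, so $\CI(y)=(t-za,t+za)$ has confidence $\gamma$ and satisfies R4. We show that
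$$
R=\{|T|<zA\}
$$
is relevant.

At $\theta=0$ the conditional coverage is one, and by symmetry it remains to consider $\theta>0$. Put
$$
r(u)=P(|X+u|<z),\qquad s(u)=P(|X+u|<z,\ |X|<z).
$$
The density of $\theta/A$ is proportional to $u^{\beta-1}$ on $(0,\theta)$, so the conditional coverage is
$$
\kappa(\theta)=\frac{\int_0^\theta s(u)u^{\beta-1}du}{\int_0^\theta r(u)u^{\beta-1}du}.
$$
On $[0,2z]$ the function $s(u)=\Phi(z-u)-\Phi(-z)$ decreases, while $r(u)-s(u)=\Phi(-z)-\Phi(-z-u)$ increases. So $s/r$ falls strictly from one to zero on $[0,2z]$, and it is zero afterwards. Since $\kappa(\theta)$ is a weighted mean of $s/r$ over $(0,\theta)$, we get $\kappa(\theta)\ge\kappa(\infty)$.

By symmetry and Fubini's theorem, $\int_0^\infty r=z$ and $\int_0^\infty s=\gamma z$. Let $u_0$ be the point where $s/r=\gamma$. Then
$$
\int_0^\infty(s-\gamma r)\,u^{\beta-1}du
=\int_0^\infty(s-\gamma r)(u^{\beta-1}-u_0^{\beta-1})\,du>0,
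$$
because the two factors on the right have the same sign. Thus (\ref{eq:rel}) holds with $\epsilon=\kappa(\infty)-\gamma>0$, and the Claim is false. $\Box$
\vspace{.1in}

PLL's proof breaks at the lemma in their Appendix A1, which asserts that any countable partition of a relevant set has a relevant cell. Averaging does give a biased cell for each $\theta$, but \emph{the cell may change with $\theta$.} In Example~1, on any bounded cell the conditional coverage is zero for all large $\theta$.

\subsection{Implied priors free of the data}

We first recall Lindley's (1958) reduction. For completeness it is proved in Appendix A2.

\begin{lemma}\label{lem:loc}
Suppose that $c_0$ is free of $t$ and satisfies R2. Replace $\theta$ by $\int^\theta c_0$ and $T$ by $\int^T m$. In these coordinates $c_m(\theta;t)=f_\theta(t)$, so that $c_0\equiv1$, and the distribution of the pivot $Z=T-\theta$ is free of $\theta$.
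\end{lemma}

The lemma concerns $T$ only, and the model for the whole data need not be invariant. The corrected theorem follows; its proof is in Appendix A1.

\begin{theorem}\label{thm:main}
Suppose that $c_0$ is free of the data and satisfies R2, and let $Z$ be the pivot of Lemma~\ref{lem:loc}. Assume that either
\begin{itemize}
\item[(a)] $P(|Z|>x)\le K/x$ for some constant $K$ and all $x>0$, or
\item[(b)] $T$ is sufficient.
\end{itemize}
Then a procedure with confidence $\gamma$ has no relevant subsets.
\end{theorem}

Condition R4 is not needed, and the sets $\CI(y)$ need not be intervals. Condition (a) holds whenever $E|Z|<\infty$. Its exponent is the best possible, since Example~1 has $P(|Z|>x)\le x^{-\beta}E|X|^\beta$ with any chosen $\beta<1$.

If $A$ is ancillary and $(T,A)$ is sufficient, then $T$ is sufficient in the conditional model given $A=a$. Part (b) therefore gives a valid form of PLL's Corollary~3, with no tail condition.

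\begin{corollary}\label{cor:anc}
Let $A$ be ancillary and $(T,A)$ sufficient. If the implied prior of $T$ given $A=a$ is free of $t$ and satisfies R2, then a procedure with conditional confidence $\gamma$ has no relevant subsets in the model given $A=a$.
\end{corollary}

\subsection{Implied priors that depend on the data}

One might hope to keep data-dependent priors by strengthening R3. The next theorem, proved in Appendix A3, shows that no degree of smoothness is enough. Call the model \emph{positive and continuous} if the sample space $\mathcal Y$ is open in $\mathbb R^n$, and both the Lebesgue density $p_\theta(y)$ and $c_f(\theta;y)$ are positive and continuous on $\Theta\times\mathcal Y$.

\begin{theorem}\label{thm:conv}
In a positive and continuous model, suppose that the implied priors at two data points are not proportional. Then, for every sufficiently small $\gamma$, some interval procedure with confidence $\gamma$ satisfies R4 and has a negatively biased relevant subset.
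\end{theorem}

In such a model R2 is automatic, because $c_0\propto c_f/p_\theta$. Theorems~\ref{thm:main}(b) and~\ref{thm:conv} together give the following.

\begin{corollary}\label{cor:iff}
Let $T$ be sufficient in a positive and continuous model. The conclusion of the Claim holds for all $\gamma$ and all intervals satisfying (\ref{eq:conf}) and R4 if and only if $c_0$ can be chosen free of the data.
\end{corollary}

\section{Examples}

\subsection{Location and scale families}

For an iid sample from $f(y-\theta)$, take $T=Y_1$, so that $c_0\equiv1$ and $Z$ has density $f$. Theorem~\ref{thm:main}(a) covers normal, uniform and Cauchy samples of every size. For a sample from $N(\theta,\theta^2)$ with $\theta>0$, take $T=(\sum Y_i^2)^{1/2}$. Then $c_0=1/\theta$ and $Z=\log(T/\theta)$ is integrable, so the theorem applies again. This recovers the absence of relevant subsets in the models of PLL's Examples 2, 3, 4 and 7.

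\subsection{Exact intervals from a sufficient statistic}

Theorem~\ref{thm:conv} uses a small $\gamma$ and specially chosen intervals. The next example shows that, even with a sufficient statistic, the Claim can fail for the ordinary equal-tailed interval at any level. So PLL's Corollary~1 is false as well.
\vspace{.1in}

\noindent\textbf{Example 2.} Fix $\gamma\in(0,1)$. Choose a smooth $h\ge0$, not identically zero, with support in $[-z,z]$ and $h+|h'|\le\phi/2$. For $k\ge1$ and $\theta\in\mathbb R$, let $T=Y$ have distribution function
$$
F_\theta(y)=\Phi(x)+k^{-1}h(x)\sin ky,\qquad x=y-\theta .
$$
Differentiating in $\theta$ and in $y$ gives
$$
c_m(\theta;y)=\phi(x)+k^{-1}h'(x)\sin ky,\qquad
p_\theta(y)=c_m(\theta;y)+h(x)\cos ky .
$$
Both are at least $\phi(x)/2$, so both are densities and R1 holds. Also $c_f=c_m$. The function $\log c_0=\log(c_m/p_\theta)$ is smooth in $(x,y)$, periodic in $y$ for fixed $x$, and zero for $|x|\ge z$. It is therefore bounded and Lipschitz in $(\theta,y)$, which gives R2 and R3. Since $h(\pm z)=0$, the equal-tailed interval is $(y-z,y+z)$. It satisfies R4, and its confidence and coverage both equal $\gamma$.

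Take $R=\{y:\cos ky>0\}$. If $\psi$ is bounded and periodic with mean $\bar\psi$, and $g$ is integrable with bounded variation, integration by parts gives
$$
\int g(y-\theta)\psi(ky)\,dy=\bar\psi\int g+O(1/k),
$$
uniformly in $\theta$. The functions $I(\cos v>0)$ and $(\cos v)_+$ have means $1/2$ and $1/\pi$. With $b=\pi^{-1}\int h\in(0,1/2)$, it follows that
$$
P_\theta(R)=\tfrac12+b+O(1/k),\qquad
P_\theta(\theta\in\CI,\ R)=\tfrac\gamma2+b+O(1/k).
$$
Hence, uniformly in $\theta$ as $k\to\infty$,
$$
P_\theta(\theta\in\CI\mid R)\to\frac{\gamma+2b}{1+2b}>\gamma,\qquad
P_\theta(\theta\in\CI\mid R^c)\to\frac{\gamma-2b}{1-2b}<\gamma .
$$
For a large fixed $k$, both $R$ and its complement are relevant. $\Box$

\subsection{Exponential family model}

\noindent\textbf{Example 3.} Take one observation from $N(\theta,\theta)$ with $\theta>0$, the model of PLL's Example~6. Discard the null event $Y=0$ and use the sufficient statistic $T=|Y|$. Writing $\phi_\pm=\phi\{(t\pm\theta)/\sqrt\theta\}$, we have $\phi_+=e^{-2t}\phi_-$ and
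$$
f_\theta(t)=\frac{\phi_-+\phi_+}{\sqrt\theta},\qquad
c_m(\theta;t)=\frac{(t+\theta)\phi_-+(t-\theta)\phi_+}{2\theta^{3/2}}>0 .
$$
So R1 holds, and $c_m/f_\theta=(t/\theta+\tanh t)/2$ gives
$$
c_0(\theta;t)=1+\frac{t\coth t}{\theta}.
$$
The function $t\coth t$ exceeds one and has derivative in $(0,1)$. Thus R2 holds, and $0<\partial_t\log c_0<1$ gives R3. The priors at distinct values of $t$ are not proportional, so by Theorem~\ref{thm:conv} the Claim fails in this regular exponential family. $\Box$

\section{Discussion}

PLL motivate their theorem by the likelihood principle: a confidence density built on the full likelihood should leave no information for a bettor to use. The examples show that the likelihood is not enough. The classical argument also needs a joint measure for $(\theta,y)$ that has the model and the confidence density as its two conditionals, and it needs to integrate against that measure in either order. A data-dependent prior removes the joint measure, and very heavy tails prevent the change of order. Theorem~\ref{thm:main} has one hypothesis for each obstacle.

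Two questions are not settled here. When $T$ is not sufficient, condition (a) has the best exponent, but we do not claim that it is necessary. When $c_0$ depends on the data, Theorem~\ref{thm:conv} produces some interval procedure with a relevant subset, but a particular procedure may still have none. In particular, we have not decided the case of the equal-tailed interval in Example~3.

\section*{References}

\begin{description}
\item \textsc{Blackwell D.} (1951). On the translation parameter problem for discrete variables. \emph{The Annals of Mathematical Statistics}, \textbf{22}, 393--399.

\item \textsc{Blyth C.R.} (1951). On minimax statistical decision procedures and their admissibility. \emph{The Annals of Mathematical Statistics}, \textbf{22}, 22--42.

\item \textsc{Bondar J.V.} (1977). A conditional confidence principle. \emph{The Annals of Statistics}, \textbf{5}, 881--891.

\item \textsc{Buehler R.J.} (1959). Some validity criteria for statistical inferences. \emph{The Annals of Mathematical Statistics}, \textbf{30}, 845--863.

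\item \textsc{Buehler R.J. and Feddersen A.P.} (1963). Note on a conditional property of Student's $t$. \emph{The Annals of Mathematical Statistics}, \textbf{34}, 1098--1100.

\item \textsc{Eaton M.L.} (1992). A statistical diptych: admissible inferences -- recurrence of symmetric Markov chains. \emph{The Annals of Statistics}, \textbf{20}, 1147--1179.

\item \textsc{Lindley D.V.} (1958). Fiducial distributions and Bayes' theorem. \emph{Journal of the Royal Statistical Society, Series B}, \textbf{20}, 102--107.

\item \textsc{Pawitan Y., Lee H. and Lee Y.} (2021). Epistemic confidence, the Dutch Book and relevant subsets. arXiv:2104.14712.

\item \textsc{Perng S.K.} (1970). Inadmissibility of various `good' statistical procedures which are translation invariant. \emph{The Annals of Mathematical Statistics}, \textbf{41}, 1311--1321.

\item \textsc{Robinson G.K.} (1975). Some counterexamples to the theory of confidence intervals. \emph{Biometrika}, \textbf{62}, 155--161.

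\item \textsc{Robinson G.K.} (1979a). Conditional properties of statistical procedures. \emph{The Annals of Statistics}, \textbf{7}, 742--755.

\item \textsc{Robinson G.K.} (1979b). Conditional properties of statistical procedures for location and scale parameters. \emph{The Annals of Statistics}, \textbf{7}, 756--771.

\item \textsc{Wallace D.L.} (1959). Conditional confidence level properties. \emph{The Annals of Mathematical Statistics}, \textbf{30}, 864--876.
\end{description}

\section*{Appendix}

\subsection*{A1. Proof of Theorem 1}

Use the coordinates of Lemma~\ref{lem:loc}, in which $c_f(\theta;y)\propto p_\theta(y)$. Suppose that $R$ is relevant. With the sign as in (\ref{eq:rel}), put
$$
dQ=I(y\in R)\,P_\theta(dy)\,d\theta,\qquad
H=\pm\{I(\theta\in\CI(y))-\gamma\}-\epsilon .
$$
Then $Q\ne0$. Also $|H|\le1$, because (\ref{eq:rel}) forces $\gamma\pm\epsilon\in[0,1]$ for that sign.

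Let $w$ be any function such that $w(\theta)$ and $w(T)$ lie in $L^2(Q)$, and write $v=\|w(T)\|$ and $d=\|w(\theta)-w(T)\|$. Integrating first over $y$ with (\ref{eq:rel}), and first over $\theta$ with (\ref{eq:conf}), gives respectively
$$
\int w(\theta)^2H\,dQ\ge0,\qquad\int w(T)^2H\,dQ=-\epsilon v^2 .
$$
Subtract, and apply the Cauchy--Schwarz inequality:
$$
\epsilon v^2\le\int|w(\theta)^2-w(T)^2|\,dQ\le d(2v+d).
$$
Considering the cases $d<v$ and $d\ge v$, we obtain
\begin{equation}\label{eq:key}
\epsilon v\le3d .
\end{equation}

We apply (\ref{eq:key}) to the tents $w(x)=(1-|x-x_0|/\ell)_+$ with $\ell\ge1$. These are allowed, since $\|w(\theta)\|^2$ and $\|w(T)\|^2$ are at most $\int w^2=2\ell/3$. They satisfy
\begin{equation}\label{eq:tent}
\int\{w(x+u)-w(x)\}^2dx
\le\min\Big(u^2\!\int w'^2,\ 2\!\int w^2\Big)
\le\frac2\ell\min(u^2,\ell^2).
\end{equation}

\noindent\emph{Case (a).} By (\ref{eq:tent}),
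$$
d^2\le\frac2\ell E\min(Z^2,\ell^2)=\frac4\ell\int_0^\ell xP(|Z|>x)\,dx\le4K .
$$
Fix $x_0$ and let $\ell\to\infty$, so that $w\uparrow1$. By (\ref{eq:key}) and monotone convergence, $Q$ is finite. Then $w\equiv1$ is allowed in (\ref{eq:key}). It has $d=0$, so $Q=0$, a contradiction.
\vspace{.1in}

\noindent\emph{Case (b).} By sufficiency, $r(t)=P(Y\in R\mid T=t)$ is free of $\theta$; set $r=0$ outside $\mathcal T$. Since $\int f_\theta(t)\,d\theta=\int c_m(\theta;t)\,d\theta=1$ on $\mathcal T$, we have $v^2=\int w^2r$. Let $N_\ell$ be the supremum of this integral over $x_0$. As $Q\neq0$, we have $0<N_1\le N_\ell<\infty$. Now
$$
d^2\le E\int\{w(t-Z)-w(t)\}^2r(t)\,dt\le2E\min(Z^2/\ell,\ N_\ell).
$$
The first term in the minimum comes from (\ref{eq:tent}). The second holds because the squared difference is at most $w(t-Z)^2+w(t)^2$, and a shifted tent is a tent. Take the supremum over $x_0$ in the square of (\ref{eq:key}), and divide by $N_\ell$:
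$$
\epsilon^2\le18\,E\min\{Z^2/(\ell N_1),\ 1\}.
$$
The right side tends to zero as $\ell\to\infty$ by bounded convergence, a contradiction. $\Box$

\subsection*{A2. Proof of Lemma 1}

Given $t_1<t_2$ in $\mathcal T$, choose $\theta_1<\theta_2$ with $C_m(\theta_1;t_1)\le1/4$ and $C_m(\theta_2;t_2)\ge3/4$. Since $C_m$ is nonincreasing in $t$, integrating (\ref{eq:c0}) over $[\theta_1,\theta_2]\times[t_1,t_2]$ gives
$$
\tfrac12\int_{t_1}^{t_2}m\le\int_{\theta_1}^{\theta_2}c_0<\infty .
$$
So both changes of variable are locally absolutely continuous, with positive derivative almost everywhere. They divide $c_m$ by $c_0$ and $f_\theta$ by $m$, and (\ref{eq:c0}) becomes $c_m=f_\theta$.

This says that $(\partial_\theta+\partial_t)C_m=0$ weakly on the rectangle $\Theta\times\mathcal T$. The function $C_m$ is jointly continuous, being continuous and monotone in each variable. Hence $C_m(\theta;t)=G(t-\theta)$ for a single nonincreasing function $G$ with values in $[0,1]$. For each $\theta$ it runs from one to zero on $\mathcal T-\theta$. So $G$, extended by one on the left and zero on the right, is the survival function of $T-\theta$ for every $\theta$. $\Box$

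\subsection*{A3. Proof of Theorem 2}

Let $y_1,y_2$ be the two data points, and write $p_i(\theta)$, $c_i(\theta)$ and $C_i(\theta)$ for $p_\theta(y_i)$, $c_f(\theta;y_i)$ and $C_f(\theta;y_i)$. We first construct randomized intervals that undercover on $\{y_1,y_2\}$, and then use nearby data values in place of the randomization.

The functions $c_1/p_1$ and $c_2/p_2$ are proportional to the two implied priors, so they are linearly independent. Hence there is a continuous $h$ with compact support in $\Theta$ such that
$$
\int hc_1/p_1>0>\int hc_2/p_2 .
$$
Scale it so that $|h|\le\min(p_1,p_2)$. The nonnegative functions $g_1=1+h/p_1$ and $g_2=1-h/p_2$ satisfy $\int g_ic_i>1$ and $g_1p_1+g_2p_2=p_1+p_2$. Multiply them by a continuous compactly supported cutoff with values in $[0,1]$, keeping both integrals above one, and normalize. This gives continuous compactly supported $\rho_i\ge0$ and a number $\delta>0$ with
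$$
\int\rho_ic_i=1,\qquad\rho_1p_1+\rho_2p_2\le(1-3\delta)(p_1+p_2).
$$

Each $\sigma_i=\rho_i\circ C_i^{-1}$ is a continuous probability density with compact support in $(0,1)$. Let $\alpha_i$ have density $\sigma_i$. For all small $\gamma$, the supports lie in $[2\gamma,1-2\gamma]$ and, by uniform continuity,
$$
P(\alpha_i<u<\alpha_i+\gamma)=\int_{u-\gamma}^u\sigma_i\le\gamma\{\sigma_i(u)+\delta\}\quad\text{for all }u .
$$
Fix such a $\gamma$. Then, for every $\theta$,
\begin{equation}\label{eq:two}
\frac{\sum_ip_i(\theta)\,P\{\alpha_i<C_i(\theta)<\alpha_i+\gamma\}}{\sum_ip_i(\theta)}\le\gamma(1-2\delta).
\end{equation}

Let $R$ be the union of the two cubes $y_i+b(0,1)^n$, with $b>0$ so small that their closures are disjoint and lie in $\mathcal Y$. At a point $y=y_i+b\xi$ of the $i$th cube, let $\alpha(y)$ be the $\xi_1$-quantile of $\sigma_i$. Outside $R$, let $\alpha(y)=(1-\gamma)/2$. The intervals
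$$
\CI(y)=\{\theta:\alpha(y)<C_f(\theta;y)<\alpha(y)+\gamma\}
$$
have confidence $\gamma$ and lie between the $\gamma$- and $(1-\gamma)$-quantiles of $c_f$. By Scheff\'e's lemma, $y\mapsto c_f(\cdot;y)$ is continuous in $L^1$. So these quantiles stay in a compact subset of $\Theta$ when $y$ stays in a compact set. This gives R4. It also gives a compact $J\subset\Theta$ that contains $\CI(y)$ for all $y\in R$ and all small $b$.

For $\theta\notin J$ the conditional coverage given $R$ is zero. For $\theta\in J$, take $\xi$ uniform on $(0,1)^n$ and realize $\alpha_i$ as the $\xi_1$-quantile of $\sigma_i$. The conditional coverage is then
$$
\frac{\sum_iE\big[p_\theta(y_i+b\xi)\,I\{\alpha_i<C_f(\theta;y_i+b\xi)<\alpha_i+\gamma\}\big]}{\sum_iE\,p_\theta(y_i+b\xi)} .
$$
As $b\to0$, we have $p_\theta(y_i+b\xi)/p_i(\theta)\to1$ and $C_f(\theta;y_i+b\xi)\to C_i(\theta)$, uniformly in $\theta\in J$ and $\xi$. Since $\alpha_i$ has a bounded density, the ratio converges uniformly on $J$ to the left side of (\ref{eq:two}). For small $b$, therefore,
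$$
P_\theta(\theta\in\CI(Y)\mid Y\in R)\le\gamma-\gamma\delta\quad\text{for all }\theta\in\Theta .\qquad\Box
$$

\end{document}
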